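\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fl}{\mathscr{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pot}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Density convergence for linear-control neural ODEs]
{Density convergence and its failure for linear-control neural ODE\lowercase{s} trained on optimal couplings}
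\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear-control neural ODE can be fitted to an optimal coupling by least squares, with a penalty of weight $\beta$ on the energy of the control. The resulting flows are known to approximate the optimal transport map $T$ in $L^2$. We ask whether they also recover the target density, as a normalizing flow should. We work in $\R^n$, $n\ge2$, with smooth vector fields that have bounded derivatives and include the translations, the dilation and the Gaussian fields of Agrachev and Sarychev. When $T$ is a real-analytic diffeomorphism up to the boundary, the answer is positive: if the data are within Wasserstein distance $\sqrt\beta$ of the true measures, the trained flows converge to $T$ in every $C^q$-norm, and the generated measures converge in total variation, at the rate $\beta^{1/2-o(1)}$. The main step is to show that accuracy $\e$ can be reached with a control whose norm is bounded by a power of $\log\log(1/\e)$. When $T$ is only $C^\infty$, the answer can be negative: we construct a system in the same class such that, for a Baire-generic smooth $T$ and along a sequence $\beta\to0$, every global minimizer generates a measure that is asymptotically singular to the target, even with exact data.

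\medskip
\noindent\textbf{Keywords:} Normalizing flows, Optimal transport, Linear-control neural ODEs, Tikhonov regularization, Cost of controllability.

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 93B05, 49Q22, 34H05, 41A25.
\end{abstract}

\maketitle

\section*{Introduction}
\renewcommand{\theequation}{I.\arabic{equation}}

In this paper, we study the probability densities generated by trained linear-control systems
\begin{equation}\label{eq:sys}
\dot x(t)=\sum_{i=1}^k F_i(x(t))\,u_i(t),\qquad t\in[0,1].
\end{equation}
Here $F_1,\dots,F_k$ are fixed vector fields on $\R^n$, the control $u$ belongs to $\U:=L^2([0,1],\R^k)$, and $\Phi_u$ denotes the flow at time $1$. Let $T$ be the $W_2$-optimal transport map between two measures $\mu,\nu$, and let $\gamma_N$ be an optimal coupling between approximations $\mu_N,\nu_N$ of them. Scagliotti and Farinelli \cite{SF} proposed to build a normalizing flow by minimizing
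\begin{equation}\label{eq:FN}
\F^{N,\beta}(u):=\int|\Phi_u(x)-y|^2\,d\gamma_N(x,y)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
They proved that these functionals $\Gamma$-converge, as $N\to\infty$, to
\begin{equation}\label{eq:Finf}
\F^{\infty,\beta}(u):=\int|\Phi_u(x)-T(x)|^2\,d\mu(x)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
Using the controllability theory of Agrachev and Sarychev \cite{AS1,AS2} and the approach of \cite{S}, they also showed that, for smooth data, the minimizers $\hat u$ of \eqref{eq:Finf} satisfy $\Phi_{\hat u}\to T$ in $L^2_\mu$ as $\beta\to0$. In particular $\Phi_{\hat u\,\#}\mu\to\nu$ in the Wasserstein distance.

The purpose of a normalizing flow, as formulated in the introduction of \cite{SF}, is more demanding. One wants to evaluate the target density through the change of variables
\begin{equation}\label{eq:NF}
\rho_\nu(\Phi_{\hat u}(x))\approx\frac{\rho_\mu(x)}{\det D\Phi_{\hat u}(x)} .
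\end{equation}
The Jacobian does not appear in the loss, and the bound on it that comes from the penalty degenerates as $\beta\to0$. Accordingly, \eqref{eq:NF} is not established in \cite{SF}, and \cite[Remark~7]{SF} cautions that even uniform convergence of the maps is not provided in general. Our goal is to understand whether the minimizers satisfy \eqref{eq:NF}.

We consider smooth systems with bounded derivatives whose span contains the translations, the dilation $x\mapsto x$ and the Gaussian fields of \cite{AS2}. The system used in the experiment of \cite{SF} is of this type. The measure $\mu$ has a smooth positive density on a smooth bounded convex domain $\Omega\subset\R^n$, $n\ge 2$, and $T=\nabla\varphi$ with $D^2\varphi>0$ on $\bar\Omega$.

Our first result says that \emph{for analytic maps the method does recover the density}. If $T$ is real-analytic on $\bar\Omega$ and $W_2(\mu_N,\mu)+W_2(\nu_N,\nu)\le\sqrt\beta$, then every minimizer of \eqref{eq:FN} satisfies
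\begin{equation}\label{eq:intro_pos}
\|\Phi_{\hat u}-T\|_{C^q(\bar\Omega)}+\TV(\Phi_{\hat u\,\#}\mu,\nu)\le\beta^{1/2-o(1)}\qquad\text{for every }q
\end{equation}
(Theorem~\ref{thm:pos}). No change to the functional is needed. Since the derivatives of a flow can grow exponentially with $\|u\|_{L^2}$, the proof requires controls that reach accuracy $\e$ with norm $o(\log(1/\e))$. We obtain much more in Theorem~\ref{thm:cost}: a norm of order
\[
\big(\log\log(1/\e)\big)^{9n+2}
\]
is enough.

Our second result says that \emph{for smooth maps the method can miss the density completely}. We add a single vector field to the translations, the dilation and the Gaussian fields. The resulting system satisfies all the hypotheses of \cite{SF}, and \eqref{eq:intro_pos} holds for it whenever $T$ is analytic. Nevertheless, for a Baire-generic smooth potential $\varphi$ there is a sequence $\beta\to0$ along which all the global minimizers of \eqref{eq:Finf} satisfy
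\begin{equation}\label{eq:intro_neg}
\TV(\Phi_{\hat u\,\#}\mu,\nu)\to1,
\end{equation}
which is the largest possible value (Theorem~\ref{thm:neg}). The two behaviors are separated by a threshold on the optimal value. The condition $\min\F^{\infty,\beta}=o(\beta\log^2(1/\beta))$ always implies \eqref{eq:intro_pos} for the minimizers of $\F^{\infty,\beta}$ (Proposition~\ref{prop:crit}), while \eqref{eq:intro_neg} occurs with $\min\F^{\infty,\beta}=O(\beta\log^2(1/\beta))$.

Let us compare these results with the literature. The theorems of \cite{AS1,AS2} give density of the flows in the $C^0$-topology, and closures in the $C^\infty$-topology are studied in \cite{AK}. These results are qualitative. In \cite{CLLS} the minimal time needed to approximate a diffeomorphism by flows is identified with a sub-Finsler distance. For neural ODEs that are nonlinear in the parameters, controls that approximate a density in total variation or relative entropy are constructed in \cite{RBZ,AGR,GR}; see also \cite{ACZL} on distributional universality. Such theorems show that a good control exists, whereas our question concerns the controls that training selects. Guarantees for trained densities are available when the loss is the likelihood \cite{MRWZ}. For least squares on a discrete optimal plan, near-minimax rates for Lipschitz maps are proved in \cite{KKK}, in the $L^2$-norm. It is well known that a small oscillating displacement can distort a density (see, e.g., \cite[Example~7]{CFM}). The difficulty in \eqref{eq:intro_neg} is to prove that the exact minimizers are forced to oscillate, for one fixed system and one fixed smooth target. We are not aware of earlier results, positive or negative, on the densities generated by the minimizers of \eqref{eq:FN} or \eqref{eq:Finf}.

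Several classical ideas enter the proofs. We expand holomorphic functions in Gaussians by means of Leray's integral formula \cite{HL}; Gaussian kernels play a related role in \cite{BT}. We gather the centers of the Gaussians into a few clusters, in the spirit of bunched sampling \cite{Yen}, and we remove the nonlinear errors by a Newton scheme on shrinking complex domains \cite{Mos}. The counterexample uses a counting argument of the kind introduced in \cite{KT}.

The plan of the paper is the following.\\
In Section~\ref{sec:prel}, we state the assumptions and some elementary estimates.\\
In Section~\ref{sec:cost}, we bound the cost of approximating an analytic optimal transport map.\\
In Section~\ref{sec:pos}, we deduce the convergence of the trained flows and of their densities.\\
In Section~\ref{sec:neg}, we construct the system for which convergence generically fails.

\renewcommand{\theequation}{\thesection.\arabic{equation}}

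\section{Preliminaries and Notations}\label{sec:prel}

\subsection{Preliminaries on Optimal Transport}
Throughout, $n\ge2$, the set $\Omega\subset\R^n$ is open, bounded and convex with smooth boundary, and $\mu$ is a probability measure on $\bar\Omega$ with a strictly positive density $\rho_\mu\in C^\infty(\bar\Omega)$. We describe the targets by their potentials, and we set
\[
\Pot:=\{\varphi\in C^\infty(\bar\Omega):D^2\varphi>0\text{ on }\bar\Omega\},\qquad T:=\nabla\varphi,\qquad\nu:=T_\#\mu .
\]
By Brenier's theorem, $T$ is the optimal transport map from $\mu$ to $\nu$. The set $\Pot$ is open in the Fr\'echet space $C^\infty(\bar\Omega)$, hence it is a Baire space. When $\Omega$ is uniformly convex, the potentials for which $T(\Omega)$ is uniformly convex form a nonempty open subset of $\Pot$, and for them the pair $\mu,\nu$ satisfies the hypotheses of \cite[Proposition~2.2]{SF}.

By \emph{data} we mean probability measures $\mu_N$ on $\bar\Omega$ and $\nu_N$ on $T(\bar\Omega)$, together with a $W_2$-optimal coupling $\gamma_N$ between them. Their \emph{error} is
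\[
w_N:=W_2(\mu_N,\mu)+W_2(\nu_N,\nu).
\]
The measures need not be discrete. In particular, $\F^{\infty,\beta}$ is the case $w_N=0$ of $\F^{N,\beta}$. We write $\TV(\eta,\eta'):=\sup_A|\eta(A)-\eta'(A)|\in[0,1]$, and $|A|$ is the Lebesgue measure of $A$.

The four lemmas of this section are proved in Appendix~\ref{app}. The first is a known type of stability estimate (cf.\ \cite{MBNW}).

\begin{lemma}\label{lem:stab}
For every $\varphi\in\Pot$ there is $C>0$ such that $\int|y-T(x)|^2\,d\gamma_N\le Cw_N^2$ for all data.
\end{lemma}

\begin{lemma}\label{lem:TV}
Let $\Psi\in C^2(\bar\Omega,\R^n)$ have everywhere invertible differential. There is $C>0$ such that $\TV(\Phi_\#\mu,\Psi_\#\mu)\le C\|\Phi-\Psi\|_{C^2(\bar\Omega)}$ for every $\Phi\in C^2(\bar\Omega,\R^n)$.
\end{lemma}

We shall also use the Gagliardo--Nirenberg inequality \cite{Nir} in the following form. If $B$ is a bounded convex domain and $0\le p<q$ are integers, then
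\begin{equation}\label{eq:GN}
\|D^pf\|_{L^\infty(B)}\le C\big(\tau^{-p-n/2}\|f\|_{L^2(B)}+\tau^{q-p}\|D^qf\|_{L^\infty(B)}\big)\qquad\text{for all }\tau\in(0,1],
\end{equation}
where $C$ depends only on $B,p,q$.

\subsection{Preliminaries on linear-control systems}
We fix $\zeta>0$, we set $g(x):=e^{-|x|^2/(2\zeta)}$, and we denote by $e_1,\dots,e_n$ the canonical basis. The basic family of $2n+1$ vector fields is
\begin{equation}\label{eq:F0}
F^0(x):=\big(x,\ e_1,\dots,e_n,\ g(x)e_1,\dots,g(x)e_n\big).
\end{equation}

\begin{assumption}\label{ass:bdd}
The fields $F_1,\dots,F_k$ are smooth, and $D^qF_i$ is bounded on $\R^n$ for every $q\ge1$ and every $i$.
\end{assumption}

\begin{assumption}\label{ass:span}
The linear span of $F_1,\dots,F_k$ contains the fields \eqref{eq:F0}.
\end{assumption}

Under Assumption~\ref{ass:bdd} the functionals \eqref{eq:FN} and \eqref{eq:Finf} have minimizers, and weak convergence of controls implies locally uniform convergence of the flows \cite[Propositions~3.2 and~1.4]{SF}. Assumption~\ref{ass:span} implies the Lie algebra strong approximating property required in \cite{SF}, by \cite[Proposition~6.1]{AS2}.

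We put $\Fl_L:=\{\Phi_u:\|u\|_{L^2}\le L\}$. This set is closed under inversion, by time reversal. Running two controls one after the other, on intervals whose lengths are proportional to their norms, we see that
\begin{equation}\label{eq:concat}
\Fl_L\circ\Fl_{L'}\subset\Fl_{L+L'} .
\end{equation}
We say that the maps in $\Fl_L$ \emph{cost} at most $L$.

\begin{lemma}\label{lem:der}
Let $z(t,x)$ solve $\dot z=\sum_{i\le k}v_i(t)Z_i(t,z)$ with $z(0)=x$, where the $Z_i$ are smooth in $z$. Suppose that $|D^pZ_i|\le AB^{p-1}$ for $1\le p\le q$ along the trajectory of $x$. Then
\[
|D_x^qz(t,x)|\le CB^{q-1}e^{C\|v\|_{L^1}},
\]
with $C$ depending only on $n,k,q,A$. In particular, under Assumption~\ref{ass:bdd} we have $\|\Phi\|_{C^q(\bar\Omega)}\le C_qe^{C_qL}$ and $\mathrm{Lip}(\Phi)\le e^{CL}$ for all $\Phi\in\Fl_L$.
\end{lemma}

\begin{lemma}\label{lem:count}
Suppose that each $F_i$ is the sum of an affine field and a Schwartz field, and let $A,\vartheta>0$. For $\e$ small enough, $\Fl_{A\log(1/\e)}$ can be covered by at most $\exp(\e^{-\vartheta})$ sets of diameter at most $\e$ in the norm of $C^0(\bar\Omega)$.
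\end{lemma}

\section{Cost of approximating an analytic optimal transport map}\label{sec:cost}

We call $\varphi\in\Pot$ \emph{analytic} if it extends real-analytically to a neighborhood of $\bar\Omega$. This section is devoted to the following result.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{ass:bdd} and~\ref{ass:span} hold, and let $\varphi\in\Pot$ be analytic. There is $C>0$ such that for every $\e\in(0,e^{-e})$ there exists $u\in\U$ with
\[
\sup_{\bar\Omega}|\Phi_u-T|\le\e,\qquad\|u\|_{L^2}\le C\big(\log\log(1/\e)\big)^{9n+2}.
\]
\end{theorem}

It is enough to treat the system $F^0$. Conjugating $g$ by translations and dilations, this system produces the flows of all the fields $c\,G_{\lambda,a}$, where $c,a\in\R^n$, $\lambda>0$ and
\[
G_{\lambda,a}(z):=e^{-\lambda(z-a)^2},\qquad z\in\CC^n .
\]
Here $z\cdot z':=\sum_iz_iz_i'$ and $z^2:=z\cdot z$. When the amplitudes $c$ are small, the cost comes from travelling between the different centers and widths. We therefore look for expansions in which the centers lie in a small number of tiny clusters.

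\subsection{Expansion in clustered Gaussians}
Let $K\subset\R^n$ be compact, and let $U\subset\CC^n$ be an open neighborhood of $K$. Choose $\omega\in C^\infty(\R^n)$ that is negative on $K$, equal to a positive constant outside a compact set, and such that $\{\omega\le0\}\subset U$. Define
\[
\varrho:=\omega^5,\qquad D_t:=\{x+iy\in\CC^n:|y|^2+\varrho(x)<t\},\quad t>0 .
\]
After multiplying $\omega$ by a small positive constant, we may assume that
\begin{equation}\label{eq:omega}
|\omega|\le1,\qquad|\nabla\omega|\le1/5,\qquad\|D^2\varrho\|\le1,
\end{equation}
and that $\bar D_t$ is a compact subset of $U$ for all small $t$. Every $D_t$ contains $K$ and is invariant under conjugation. A holomorphic map $f$ on $D_t$ is called \emph{real} if $f(\bar z)=\overline{f(z)}$.

For a large integer $j$ we introduce the parameters
\begin{gather*}
Q=Q_j:=(3/2)^j,\qquad t_j:=j^{-2},\qquad\delta:=j^{-3}/4,\\
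d:=j^{-9},\qquad P:=j^5,\qquad m:=\lceil Q/j^2\rceil,\qquad r:=Q^{-n-5}.
\end{gather*}
Note that $t_{j+1}\le t_j-4\delta$. The admissible widths and centers are
\begin{align*}
\Lambda_j&:=\{l/Q:\ l\in\Z,\ 1\le l\le4Q^2/\delta\}\subset[1/Q,\,16Qj^3],\\
\mathcal A_j&:=\{p+rl:\ p\in d\Z^n,\ |p|\le R,\ l\in\{0,\dots,m-1\}^n\},
\end{align*}
where $R$ is a large constant depending only on $\omega$. We refer to the points $p$ as \emph{sites}. In this subsection and in the next one, constants depend only on $n,\zeta,\omega$, and $o(\cdot)$ refers to $j\to\infty$.

\begin{lemma}\label{lem:atoms}
Let $j$ be large and put $D':=D_{t_j-2\delta}$. For every real holomorphic map $f:D_{t_j}\to\CC^n$ with $|f|\le1$ there are vectors $c_{\lambda,\alpha}\in\R^n$, indexed by $\Lambda_j\times\mathcal A_j$, such that
\[
\sup_{D'}\Big|f-\sum c_{\lambda,\alpha}G_{\lambda,\alpha}\Big|\le e^{-Q},\qquad
\sum|c_{\lambda,\alpha}|\Big(1+\sup_{D'}|G_{\lambda,\alpha}|\Big)\le e^{Q/8}.
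\]
\end{lemma}

\begin{proof}
We first represent $f$ by a boundary integral. Then we discretize the widths and the centers in turn.

\noindent{\bf Step 1.}
By the coarea formula and Sard's theorem, there is $s\in(t_j-\delta,t_j)$ such that $\partial D_s$ is smooth and has area at most $C/\delta$. For $w=\xi+i\eta\in\partial D_s$ we set
\[
a=a(w):=\xi+\tfrac12\nabla\varrho(\xi)\in\R^n,\qquad\Delta=\Delta(w,z):=(z-a)^2-(w-a)^2 .
\]
By \eqref{eq:omega}, the function $x\mapsto|x-a|^2+\varrho(x)$ is convex, and its gradient vanishes at $\xi$. Hence, for $z=x+iy\in D'$,
\begin{equation}\label{eq:ReD}
\operatorname{Re}\Delta=\big(|x-a|^2+\varrho(x)\big)-\big(|\xi-a|^2+\varrho(\xi)\big)+s-\big(|y|^2+\varrho(x)\big)\ge\delta .
\end{equation}
Also $|\Delta|\le C$. Moreover,
\[
\operatorname{Re}(w-a)^2=\tfrac14|\nabla\varrho(\xi)|^2+\varrho(\xi)-s\le\omega(\xi)^8+\omega(\xi)^5-s .
\]
The right-hand side is negative if $\omega(\xi)\le0$. Otherwise $0<\omega(\xi)^5\le s$, and it is at most $s^{8/5}\le j^{-16/5}$. Therefore
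\begin{equation}\label{eq:ampl}
\big|e^{\lambda(w-a)^2}\big|\le e^{16Qj^{-1/5}}=e^{o(Q)}\qquad\text{for }\lambda\in\Lambda_j .
\end{equation}

Leray's formula \cite[Section~1.10]{HL} states the following. Let $D\subset\CC^n$ be a bounded open set with smooth boundary, $f$ holomorphic near $\bar D$, $z\in D$, and $h:\partial D\to\CC^n$ a smooth map with $h(w)\cdot(w-z)\ne0$. Then, for a dimensional constant $c_n$,
\[
f(z)=c_n\int_{\partial D}f(w)\,\frac{\sum_l(-1)^{l-1}h_l\bigwedge_{l'\ne l}dh_{l'}\wedge dw_1\wedge\dots\wedge dw_n}{\big(h(w)\cdot(w-z)\big)^n}.
\]
We apply it on $D_s$ with $h(w):=2a(w)-w-z$, for which $h\cdot(w-z)=\Delta$. The forms $dh_l$ have bounded coefficients and do not depend on $z$. Thus there are $b_0(w)\in\CC$ and $b(w)\in\CC^n$, bounded by $C$, such that
\begin{equation}\label{eq:Leray}
f(z)=\int_{\partial D_s}f(w)\,\big[b_0(w)+b(w)\cdot(z-a(w))\big]\,\Delta(w,z)^{-n}\,d\mathcal H^{2n-1}(w),\qquad z\in D'.
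\end{equation}

\noindent{\bf Step 2.}
We claim that there are numbers $\kappa_\lambda$ with $\sum|\kappa_\lambda|\le e^{o(Q)}$ and
\begin{equation}\label{eq:expsum}
\Big|\Delta^{-n}-\sum_{\lambda\in\Lambda_j}\kappa_\lambda e^{-\lambda\Delta}\Big|\le e^{-2Q}\qquad\text{whenever }\operatorname{Re}\Delta\ge\delta,\ |\Delta|\le C .
\end{equation}
We start from $(n-1)!\,\Delta^{-n}=\int_0^\infty\lambda^{n-1}e^{-\lambda\Delta}\,d\lambda$, where the range $\lambda>3Q/\delta$ contributes at most $e^{-3Q+o(Q)}$. Put $X:=e^{-\Delta/Q}$, so that $|X|\le1$ and $|X-1|\le C/Q$. If $\lambda Q=l+\tau$ with $l$ an integer and $\tau\in[0,1)$, then
\[
e^{-\lambda\Delta}=X^{l+1}\sum_{i\ge0}\binom{\tau-1}{i}(X-1)^i,\qquad\Big|\binom{\tau-1}{i}\Big|\le1 .
\]
We keep the terms with $i<m':=\lceil4Q/\log Q\rceil$. The error is at most $2(C/Q)^{m'}\le e^{-3Q}$. What remains is a combination of $X^{l+1},\dots,X^{l+m'}$ whose coefficients have total modulus at most $2^{m'}=e^{o(Q)}$. Integrating over $0\le\lambda\le3Q/\delta$, we get \eqref{eq:expsum}.

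\noindent{\bf Step 3.}
Fix $w\in\partial D_s$, $\lambda\in\Lambda_j$ and $z\in D'$, and consider the entire function
\[
H(\alpha):=e^{\lambda(w-a)^2}e^{-\lambda(z-\alpha)^2},\qquad\alpha\in\CC^n .
\]
It satisfies
\begin{equation}\label{eq:Ha}
e^{-\lambda\Delta}=H(a),\qquad(z-a)e^{-\lambda\Delta}=\frac{1}{2\lambda}\nabla H(a).
\end{equation}
Since $|H(a)|\le1$ by \eqref{eq:ReD}, we have
\begin{equation}\label{eq:Hbound}
|H(\alpha)|\le e^{CQj^3|\alpha-a|}\qquad\text{on the unit polydisc centered at }a .
\end{equation}
Let $p\in d\Z^n$ be a lattice point nearest to $a$. In the $i$-th variable we use Lagrange interpolation, denoted by $I_i$, at the $(2P+1)m$ nodes
\[
p_i+qd+lr,\qquad|q|\le P,\quad0\le l<m,
\]
and we evaluate on the disc $|\alpha_i-a_i|\le d/4$.

Consider the Lagrange basis polynomial of the node $(q_0,l_0)$. The distance from $\alpha_i$ to the node $(q,l)$ is at most $(|q|+1)d$, so its numerator is at most $d^{(2P+1)m-1}((P+1)!)^{2m}$. Its denominator is at least
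\[
r^{m-1}\big(d^{2P}(P+q_0)!\,(P-q_0)!\big)^m(1-mr/d)^{2Pm}\ge\tfrac12r^{m-1}d^{2Pm}(P!)^{2m}.
\]
The basis polynomial is therefore bounded by $2(d/r)^{m-1}(P+1)^{2m}\le e^{Cmj}=e^{o(Q)}$. The sum of the moduli of all the basis polynomials is also $e^{o(Q)}$.

The nodes and $\alpha_i$ lie within $2j^{-4}$ of $a_i$. Hermite's remainder formula on the unit circle around $a_i$, together with \eqref{eq:Hbound} and $(2P+1)m\ge2Qj^3$, gives
\[
|H-I_iH|\le2\,(8j^{-4})^{(2P+1)m}e^{CQj^3}\le e^{-3Q},
\]
uniformly for the other variables in the unit polydisc. From
\[
H-I_1\cdots I_nH=\sum_iI_1\cdots I_{i-1}(H-I_iH)
\]
we get $|H-I_1\cdots I_nH|\le e^{-3Q+o(Q)}$ on the polydisc of radius $d/4$ around $a$. By the Cauchy estimates, taking one derivative at $a$ costs a factor $4/d=e^{o(Q)}$.

We conclude that $H(a)$ and the components of $\nabla H(a)$ are within $e^{-2Q}$ of linear combinations of values $H(\alpha)$ with $\alpha\in\mathcal A_j$ and $|\alpha-a|\le Cj^{-4}$. The weights depend only on $a$, measurably, and have total modulus $e^{o(Q)}$. By \eqref{eq:Hbound}, at these nodes
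\begin{equation}\label{eq:Hnodes}
\big|e^{\lambda(w-a)^2}\big|\sup_{D'}|G_{\lambda,\alpha}|\le e^{CQ/j}=e^{o(Q)} .
\end{equation}

\noindent{\bf Step 4.}
We insert \eqref{eq:expsum} in \eqref{eq:Leray}, we use \eqref{eq:Ha} with $1/\lambda\le Q$, and we replace $H(a),\nabla H(a)$ by the combinations of Step~3. After integrating in $w$, we obtain an expansion with coefficients $c_{\lambda,\alpha}\in\CC^n$ and error at most $e^{-2Q+o(Q)}$ on $D'$. By \eqref{eq:ampl} and \eqref{eq:Hnodes}, both $\sum|c_{\lambda,\alpha}|$ and $\sum|c_{\lambda,\alpha}|\sup_{D'}|G_{\lambda,\alpha}|$ are at most $e^{o(Q)}$. Since $f$ and the $G_{\lambda,\alpha}$ are real, these bounds persist when the coefficients are replaced by their real parts.
\end{proof}

\subsection{The Newton scheme}

\begin{proposition}\label{prop:local}
Let $K$ and $U$ be as above, and consider the system $F^0$. There are $\e_0,C>0$ with the following property. If $\Psi:U\to\CC^n$ is holomorphic, takes real values on $U\cap\R^n$ and satisfies $|\Psi-\Id|\le\e_0$, then for every $\e\in(0,e^{-e})$ there is a flow $\Phi$ of cost at most $C(\log\log(1/\e))^{9n+2}$ such that $\sup_K|\Phi-\Psi|\le\e$.
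\end{proposition}

\begin{proof}
Fix $j_0$ large, and set $\e_0:=e^{-Q_{j_0}}$ and $\Psi_{j_0}:=\Psi$. This map is real on $D_{t_{j_0}}$, because every component of that set meets $\R^n$. For $j\ge j_0$ we construct flows $\Theta_j$ such that the maps $\Psi_{j+1}:=\Theta_j\circ\Psi_j$ satisfy
\begin{equation}\label{eq:ind}
\Psi_j\text{ is real and holomorphic on }D_{t_j},\qquad\sup_{D_{t_j}}|\Psi_j-\Id|\le e^{-Q_j}.
\end{equation}

\noindent{\bf Step 1.}
Assume \eqref{eq:ind} for some $j$, and apply Lemma~\ref{lem:atoms} to $e^Q(\Psi_j-\Id)$. We get fields $V_{\lambda,\alpha}=c_{\lambda,\alpha}G_{\lambda,\alpha}$ with
\[
\sup_{D'}\Big|\Psi_j-\Id-\sum V_{\lambda,\alpha}\Big|\le e^{-2Q},\qquad\sum\Big(|c_{\lambda,\alpha}|+\sup_{D'}|V_{\lambda,\alpha}|\Big)\le\eta:=e^{-7Q/8}.
\]
Let $\Theta_j$ be the composition of the time-one flows of the fields $-V_{\lambda,\alpha}$. We order them by site and, within a site, by increasing $\lambda$.

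If $z\in D_{t_{j+1}}$, then $D'$ contains a ball of radius $c\delta$ around $z$, and $\eta\ll\delta$. The concatenated complex trajectory issued from $\Psi_j(z)$ therefore exists and stays within $2\eta$ of $z$. Along it, the Cauchy estimates give $|V_{\lambda,\alpha}-V_{\lambda,\alpha}(z)|\le C\eta\delta^{-1}\sup_{D'}|V_{\lambda,\alpha}|$. Hence $\Psi_{j+1}$ is real and holomorphic on $D_{t_{j+1}}$, and
\[
|\Psi_{j+1}(z)-z|\le e^{-2Q}+C\eta^2/\delta\le e^{-3Q/2}.
\]
This is \eqref{eq:ind} for $j+1$.

\noindent{\bf Step 2.}
We estimate the cost of $\Theta_j$. Let $Z_{\lambda,\alpha}(x):=\sqrt{2\zeta\lambda}\,(x-\alpha)$. On $\R^n$ we have
\[
\exp(-V_{\lambda,\alpha})=Z_{\lambda,\alpha}^{-1}\circ\exp\big(-\sqrt{2\zeta\lambda}\,c_{\lambda,\alpha}\,g\big)\circ Z_{\lambda,\alpha}.
\]
The middle factors cost at most $CQ\eta\le1$ altogether. Now fix a site $p$. It carries at most $Q^{n+3}$ pairs $(\lambda,\alpha)$. For each of them, $Z_{\lambda,\alpha}$ is $Z_{\lambda,p}$ followed by a translation of length at most $C\sqrt\lambda\,mr\le CQ^2r$. These translations cost at most $C$ in total. Between two consecutive pairs there remains the map $Z_{\lambda',p}\circ Z_{\lambda,p}^{-1}$, a dilation of cost $\frac12\log(\lambda'/\lambda)$. These costs telescope to at most $Cj$. Finally, the first map $Z_{\lambda,p}$ and the last map $Z_{\lambda,p}^{-1}$ cost at most $Cj$. There are at most $Cj^{9n}$ sites, so by \eqref{eq:concat} the cost of $\Theta_j$ is at most $Cj^{9n+1}$.

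\noindent{\bf Step 3.}
The flow $\Phi:=(\Theta_{J-1}\circ\dots\circ\Theta_{j_0})^{-1}$ costs at most $CJ^{9n+2}$, and $\Psi=\Phi\circ\Psi_J$ on $K$. By Lemma~\ref{lem:der}, for large $J$,
\[
\sup_K|\Phi-\Psi|\le e^{CJ^{9n+2}}e^{-Q_J}\le e^{-Q_J/2}.
\]
This is at most $\e$ for some $J\le C\log\log(1/\e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $T_t:=(1-t)\Id+tT$. On a small convex complex neighborhood of $\bar\Omega$, all the maps $T_t$, $t\in[0,1]$, are holomorphic and the Hermitian part of $DT_t$ is positive definite. Hence they are biholomorphic onto their images. Call $t$ \emph{good} if the conclusion of the theorem holds for $T_t$. Clearly $0$ is good.

Fix $t_0\in[0,1]$. There are a compact neighborhood $K$ of $T_{t_0}(\bar\Omega)$ in $\R^n$ and a complex neighborhood $U$ of $K$ on which $\Psi:=T_t\circ T_{t'}^{-1}$ tends uniformly to the identity as $t,t'\to t_0$. For $t,t'$ close to $t_0$, Proposition~\ref{prop:local} applies to $\Psi$, and $T_{t'}(\bar\Omega)$ lies in the interior of $K$. Suppose that $t'$ is good. Let $\Phi'$ approximate $T_{t'}$ on $\bar\Omega$ and let $\Phi$ approximate $\Psi$ on $K$, both within a small $\e$. Then, on $\bar\Omega$,
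\[
|\Phi\circ\Phi'-T_t|\le|\Phi\circ\Phi'-\Psi\circ\Phi'|+|\Psi\circ\Phi'-\Psi\circ T_{t'}|\le C\e .
\]
By \eqref{eq:concat}, $t$ is good. Thus the set of good times is open and closed, and it contains $1$.
\end{proof}

\section{Convergence of the trained flows and of their densities}\label{sec:pos}

We begin with a criterion that needs neither analyticity nor Assumption~\ref{ass:span}.

\begin{proposition}\label{prop:crit}
Let Assumption~\ref{ass:bdd} hold and let $\varphi\in\Pot$. Consider a sequence of values $\beta\to0$, of data with $w_N\le\sqrt\beta$, and of controls $u$ such that
\begin{equation}\label{eq:crit}
\F^{N,\beta}(u)=o\big(\beta\log^2(1/\beta)\big).
\end{equation}
Then $\|\Phi_u-T\|_{C^q(\bar\Omega)}+\TV(\Phi_{u\,\#}\mu,\nu)\le\beta^{1/2-o(1)}$ for every $q\ge0$.
\end{proposition}

\begin{proof}
By \eqref{eq:crit}, $\|u\|_{L^2}=o(\log(1/\beta))$. Lemma~\ref{lem:der} shows that $f:=\Phi_u-T$ satisfies $\|f\|_{C^{q'}(\bar\Omega)}\le\beta^{-o(1)}$ for every fixed $q'$. By Lemma~\ref{lem:stab},
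\[
\|f\|_{L^2_{\mu_N}}\le\F^{N,\beta}(u)^{1/2}+Cw_N\le\beta^{1/2-o(1)}.
\]
Using an optimal coupling between $\mu$ and $\mu_N$, we deduce that
\[
\|f\|_{L^2_\mu}\le\|f\|_{L^2_{\mu_N}}+\mathrm{Lip}(f|_{\bar\Omega})\,w_N\le\beta^{1/2-o(1)} .
\]
Since $\rho_\mu$ is bounded below, the same bound holds in $L^2(\Omega)$. Given $\vartheta>0$, we apply \eqref{eq:GN} with $\tau=\beta^\vartheta$ and with derivatives of order $q'\ge q+1/\vartheta$ on the right-hand side. We get $\|f\|_{C^q(\bar\Omega)}\le\beta^{1/2-\vartheta(q+n/2)-o(1)}$, and $\vartheta$ is arbitrary. The bound in total variation follows from Lemma~\ref{lem:TV}.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:pos}
Let Assumptions~\ref{ass:bdd} and~\ref{ass:span} hold, and let $\varphi\in\Pot$ be analytic. For every $q\ge0$ and $\vartheta>0$ there are $C,\bar\beta>0$ such that the following holds. If $0<\beta\le\bar\beta$, the data satisfy $w_N\le\sqrt\beta$, and $\F^{N,\beta}(\hat u)\le2\min_\U\F^{N,\beta}$, then
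\begin{gather*}
\|\hat u\|_{L^2}\le C\big(\log\log(1/\beta)\big)^{9n+2},\\
\|\Phi_{\hat u}-T\|_{C^q(\bar\Omega)}+\TV(\Phi_{\hat u\,\#}\mu,\nu)\le\beta^{1/2-\vartheta}.
\end{gather*}
In particular, this applies to all the minimizers of $\F^{\infty,\beta}$.
\end{theorem}

\begin{proof}
Let $u$ be given by Theorem~\ref{thm:cost} with $\e=\sqrt\beta$. By Lemma~\ref{lem:stab}, the integral term of $\F^{N,\beta}(u)$ is at most $C\beta$. Therefore
\[
\frac\beta2\|\hat u\|_{L^2}^2\le\F^{N,\beta}(\hat u)\le2\F^{N,\beta}(u)\le C\beta\big(\log\log(1/\beta)\big)^{18n+4}.
\]
This gives the first estimate. It also shows that \eqref{eq:crit} holds along every sequence of admissible choices with $\beta\to0$. If no $\bar\beta$ existed for the second estimate, one such sequence would contradict Proposition~\ref{prop:crit}.
\end{proof}

\begin{remark}
Since $\rho_\nu\circ T=\rho_\mu/\det DT$, the theorem justifies \eqref{eq:NF}: the generated densities converge to $\rho_\nu$ with all their derivatives on compact subsets of $T(\Omega)$. The system and the target map of the experiment in \cite[Section~4.4]{SF} satisfy the hypotheses. Indeed, that system consists of the affine fields and of Gaussians multiplied by polynomials, including the constant ones, and the potential is analytic with positive definite Hessian.
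\end{remark}

\begin{remark}
The theorem allows $\beta\to0$ and $N\to\infty$ at the same time. With the choice $\beta=w_N^2$, the error in every $C^q$-norm and in total variation is at most $w_N^{1-o(1)}$. Thus the density is recovered almost as accurately as the data approximate the measures in the Wasserstein distance.
\end{remark}

\section{Failure of density convergence for smooth maps}\label{sec:neg}

In this section we consider systems $(F^0,E)$, obtained by appending one field $E$ to \eqref{eq:F0}. We write the controls as $u=(u_0,u')$, where $u_0$ multiplies the dilation, and we denote by $u_E$ the component of $u'$ that multiplies $E$. The second main result is the following.

\begin{theorem}\label{thm:neg}
There exists a vector field $E$, depending on $\mu$, such that the system $(F^0,E)$ satisfies Assumptions~\ref{ass:bdd} and~\ref{ass:span} and has the following property. For every $\varphi$ in a dense $G_\delta$ subset of $\Pot$ there is a sequence $\beta_m\to0$ such that
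\[
\TV(\Phi_{\hat u\,\#}\mu,\nu)>1-\frac1m\qquad\text{for every }\hat u\in\arg\min_\U\F^{\infty,\beta_m},
\]
although $\min_\U\F^{\infty,\beta_m}<23\,\beta_m\log^2(1/\beta_m)$.
\end{theorem}

The idea is to store a fine detail of the target in the field $E$, far from the origin. The other fields cannot reproduce this detail at a comparable cost, so a minimizer has to dilate the mass, use $E$, and contract the mass back. We design $E$ so that any change of volume produced by its useful part is accompanied by a much stronger compression in an angular variable. This compression takes place at a scale too small to matter for the loss. It cannot be averaged out on the way, because the dilation preserves the angle and the translations are too slow at that distance.

\subsection{The construction at a single scale}

\begin{proposition}\label{prop:step}
Let $E'$ be a smooth compactly supported field, let $\varphi_0\in\Pot$ be a polynomial, let $r\ge2n+5$ be an integer, and let $\eta,R>0$. Then there exist
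\begin{itemize}
\item a smooth field $E''$ with compact support in $\{|x|>R\}$, such that $|D^qE''|\le1$ for $1\le q\le r$,
\item a potential $\varphi\in\Pot$ with $\|\varphi-\varphi_0\|_{C^r(\bar\Omega)}<\eta$, and a number $\beta\in(0,\eta)$,
\end{itemize}
such that, for the system $(F^0,E'+E'')$ and the potential $\varphi$, we have $\min\F^{\infty,\beta}<23\beta\log^2(1/\beta)$, and every minimizer $u$ satisfies $\TV(\Phi_{u\,\#}\mu,\nu)>1-\eta$.
\end{proposition}

\begin{proof}
We fix a large number $S$, to be chosen at the end in terms of $\mu,\varphi_0,\eta$. We then let $\ell\to0$, and we set
\[
a:=\ell^r,\qquad h:=a^{3/2},\qquad M:=a^{-10},\qquad\beta:=h^2=M^{-3/10}.
\]
The symbols $o(\cdot)$ and $O(\cdot)$ refer to this limit and may depend on $S$ and $E'$, as may the constants $C,c$. We denote by $C_0$ constants that depend only on $\mu$ and $\varphi_0$. Note that a factor $M^{o(1)}$ is negligible against any fixed power of $\ell$.

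In Steps~1--3 we define $\varphi$ and $E''$ and bound the optimal value. In Steps~4--8 we analyze an arbitrary minimizer.

\noindent{\bf Step 1. The target and the field.}
Let $T_0:=\nabla\varphi_0$. Choose $y_0\in\R^n$ such that $\psi(x):=\varphi_0(x)-y_0\cdot x$ satisfies $\partial_1\psi\ge2$ on $\bar\Omega$. Fix a nondegenerate compact interval $I\subset\psi(\Omega)$ and a nonzero function $\xi\in C_c^\infty((0,1))$. A \emph{pattern} is a function of the form
\[
\mathsf p(\tau)=\sin\tau+\ell\sum_i\varsigma_i\,\xi(\tau-i),\qquad\varsigma_i\in\{0,1\},
\]
where $i$ runs over the integers with $[i\ell,(i+1)\ell]\subset I$. There are at least $2^{c/\ell}$ patterns. Given one of them, we define
\[
\varphi:=\varphi_0+a\ell\int_0^{\psi/\ell}\mathsf p(\tau)\,d\tau,\qquad\text{so that}\qquad T=y_0+\big(1+a\,\mathsf p(\psi/\ell)\big)\nabla\psi .
\]
We have $\|\varphi-\varphi_0\|_{C^r}=O(\ell)$, and hence $\varphi\in\Pot$ for small $\ell$.

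The map $\nabla\psi$ is a diffeomorphism from a neighborhood of $\bar\Omega$ onto an open set $\mathcal O\subset\{y_1>1\}$. Let $\chi\in C_c^\infty(\mathcal O)$ be equal to $1$ near $\nabla\psi(\bar\Omega)$, and put
\[
f(y):=a\,\chi(y)\,\mathsf p\big(\psi((\nabla\psi)^{-1}(y))/\ell\big),\qquad X(y):=f(y)\,y .
\]
Then $T=y_0+(\Id+X)\circ\nabla\psi$. With the angular variable $\theta(y):=y_2/y_1$ and a small constant $c_0>0$, we define
\begin{gather*}
b(y):=c_0\,\frac\ell a\;y\cdot\nabla f(y),\qquad W(y):=h\,b(y)\sin\big(\theta(y)/h\big)\,y_1e_2,\\
Y:=\frac{c_0}{S}X+W,\qquad E''(x):=M\,Y(x/M).
\end{gather*}
We have $|b|\le C_0c_0$, $D^qb=O(\ell^{-q})$ and $D^qX=O(a\ell^{-q})$. Hence $|DE''|\le C_0c_0+o(1)$, which is at most $1$ for a suitable $c_0$ and small $\ell$. For $q\ge2$ we have $D^qE''=O((Mh)^{1-q})=o(1)$. The support of $E''$ is compact and lies in $\{x_1>M\}$. Since $X\cdot\nabla\theta=0$ and $y_1\partial_2\theta=1$, we also have
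\begin{equation}\label{eq:ident}
\begin{gathered}
\dv\Big(\frac{c_0}SX\Big)=\frac{a}{\ell S}\,b+O(a),\qquad\dv W=b\cos(\theta/h)+O(h/\ell),\\
Y\cdot\nabla\theta=h\,b\sin(\theta/h).
\end{gathered}
\end{equation}

\noindent{\bf Step 2. The choice of the pattern.}
We claim that for some pattern every flow $\Phi'$ of the system $(F^0,E')$ of cost at most $3\log M$ satisfies
\begin{equation}\label{eq:far}
\big|\{x\in\Omega:|\Phi'(x)-T(x)|>a^{9/8}\}\big|>\ell^2 .
\end{equation}
By Lemma~\ref{lem:count}, these flows are covered by at most $\exp(\ell^{-1/2})$ sets of diameter at most $a^2$. The maps $T$ associated with two different patterns differ by at least $ca\ell$ on a set of measure at least $c\ell$, and $a\ell\gg a^{9/8}$ because $r\ge9$. Thus the flows in one set of the covering can violate \eqref{eq:far} for at most one pattern. As $2^{c/\ell}>\exp(\ell^{-1/2})$, the claim follows. We fix such a pattern.

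\noindent{\bf Step 3. A competitor.}
By Theorem~\ref{thm:cost}, the fields $F^0$ approximate $T_0$ within $h$ at a cost $o(\log M)$. After that, we translate by $-y_0$, dilate by $M$, follow the field $E'+E''$ for the time $S/c_0$, dilate by $1/M$ and translate by $y_0$. The field $E'$ vanishes in the region where it would act. The flow of $Y$ at time $S/c_0$ equals $\Id+X+O(a^2/\ell+h)$, and $a^2/\ell\le h$. Hence we reach $T$ with an error $O(h)$, at a cost $(2+o(1))\log M$. It follows that
\[
\min\F^{\infty,\beta}\le(2+o(1))\,\beta\log^2M=\Big(\frac{200}9+o(1)\Big)\beta\log^2(1/\beta),
\]
which gives the required bound on the minimum. Moreover, every minimizer $u$, with flow $\Phi:=\Phi_u$, satisfies
\begin{equation}\label{eq:budget}
\int_0^1|u|\,dt\le(2+o(1))\log M,\qquad\|\Phi-T\|_{L^2(\Omega)}=O(h\log M).
\end{equation}
From now on we consider an arbitrary sequence $\ell\to0$ and an arbitrary choice of minimizers. It suffices to prove that $\TV(\Phi_\#\mu,\nu)>1-\eta$ along a subsequence.

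\noindent{\bf Step 4. A minimizer makes a single round trip.}
Let $\Phi'$ be the flow of $(F^0,E')$ with the same control $u$. By \eqref{eq:budget}, the set where $|\Phi-T|>a^{9/8}$ has measure $O(a^{3/4}\log^2M)=o(\ell^2)$. In view of \eqref{eq:far}, there is a point of $\Omega$ at which $\Phi\ne\Phi'$ and $|\Phi-T|\le1$. Its trajectory $x_*(t)$ meets $\supp E''$, and it starts and ends in a fixed bounded set. Therefore there are time intervals $I_+$ and $I_-$, the first preceding the second, on which $\log M\le|x_*|\le M$, and such that $|x_*|$ goes from $\log M$ to $M$ on $I_+$ and from $M$ to $\log M$ on $I_-$.

On these intervals $E''$ does not act, and the remaining fields other than the dilation are bounded. Hence $|\frac d{dt}\log|x_*|-u_0|\le C|u|/\log M$, and so
\[
\pm\int_{I_\pm}u_0\,dt=(1+o(1))\log M .
\]
Let $\epsilon(t):=\pm1$ on $I_\pm$ and $\epsilon(t):=0$ elsewhere. By \eqref{eq:budget}, the nonnegative function $|u|-\epsilon u_0$ has integral $o(\log M)$. Since $|u'|^2\le2|u|(|u|-\epsilon u_0)$, the Cauchy--Schwarz inequality yields
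\begin{equation}\label{eq:uprime}
\int_0^1|u'|\,dt=o(\log M).
\end{equation}
Let $\sigma(t):=\int_0^tu_0$, and let $t_1$ be the right endpoint of $I_+$. The function $|u|-\epsilon u_0$ dominates the negative part of $u_0$ on $[0,t_1]$, its positive part on $[t_1,1]$, and $|u_0|$ outside $I_+\cup I_-$. Consequently $\sigma(t_1)=(1+o(1))\log M$, $\sigma(1)=o(\log M)$, and
\begin{equation}\label{eq:unimodal}
\sigma(t')\ge\sigma(t)-o(\log M)\qquad\text{whenever $t'$ lies between $t$ and $t_1$.}
\end{equation}
In particular, $M^{-o(1)}\le e^{\sigma}\le M^{1+o(1)}$ on $[0,1]$.

\noindent{\bf Step 5. Estimates in the dilating frame.}
For $x\in\bar\Omega$ we compare three trajectories issued from $x$ and driven by $u$. The first is that of the full system. The second is that of the system in which $W$ is removed from $Y$. The third is that of $(F^0,E')$. We write them as $e^{\sigma}z$, $e^\sigma\tilde z$ and $e^\sigma z'$, and their final values as $\Phi(x),\tilde\Phi(x),\Phi'(x)$.

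In these variables the dilation disappears, and each of the other fields $F_i$ becomes $e^{-\sigma}F_i(e^\sigma\,\cdot)$, which has the same Lipschitz constant. By \eqref{eq:uprime} and Gr\"onwall's inequality, the three maps $z(t,\cdot),\tilde z(t,\cdot),z'(t,\cdot)$ are bounded by $M^{o(1)}$ on $\bar\Omega$, and they are bi-Lipschitz with constant $M^{o(1)}$. The parts of $E''(x)$ that come from $X$ and from $W$ are $O(a|x|)$ and $O(h|x|)$, respectively. Hence
\begin{equation}\label{eq:compare}
|z-\tilde z|\le hM^{o(1)},\qquad|\tilde z-z'|\le aM^{o(1)} .
\end{equation}
If $F_i$ is a field of $(F^0,E')$ other than the dilation, then $F_i$ is bounded and $DF_i$ is a Schwartz function. Thus
\begin{equation}\label{eq:schwartz}
\big|D^q\big[e^{-\sigma}F_i(e^\sigma\,\cdot)\big](y)\big|\le C_q\big(e^{-\sigma}+|y|\big)^{1-q},\qquad q\ge1 .
\end{equation}

Given $\kappa>0$, call $x\in\bar\Omega$ \emph{bad} if $e^{-\sigma(t)}+|z'(t,x)|<\kappa$ for some $t$. We have $|\dot z'|\le Ce^{-\sigma}|u'|$. By \eqref{eq:unimodal}, a bad point therefore satisfies $|z'(t_1,x)|\le\kappa M^{o(1)}$. It follows that the bad set has diameter at most $\kappa M^{o(1)}$, with a factor independent of $\kappa$. We choose $\kappa=M^{-o(1)}$ so that this diameter tends to $0$. Passing to a subsequence, there is a point $\bar x$ such that every neighborhood of $\bar x$ eventually contains the bad set.

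Let $B\subset\Omega\setminus\{\bar x\}$ be a fixed closed cube with sides parallel to the axes. For small $\ell$ it contains no bad point. By \eqref{eq:compare}, the right-hand side of \eqref{eq:schwartz} is then at most $M^{o(1)}$ along the three trajectories issued from a point of $B$, and on the segments joining them. The field coming from $X$ has $q$-th derivatives at most $a\ell^{-q}M^{o(1)}$ in the dilating frame. Lemma~\ref{lem:der} and \eqref{eq:uprime} give, for every fixed $q\ge1$,
\begin{equation}\label{eq:smooth}
|D^qz'|\le M^{o(1)},\qquad|D^q\tilde z|\le\ell^{1-q}M^{o(1)}\qquad\text{on }[0,1]\times B .
\end{equation}

\noindent{\bf Step 6. Most trajectories make substantial use of $E''$.}
For $x\in B$ we define
\[
\alpha(t,x):=u_E(t)\,b\big(e^{\sigma(t)}z(t,x)/M\big),\qquad s(x):=\int_0^1\alpha(t,x)\,dt .
\]
By \eqref{eq:uprime}, $\int_0^1|\alpha|\,dt=o(\log M)$. We claim that
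\begin{equation}\label{eq:slarge}
\big|\{x\in B:|s(x)|\le\sqrt S\}\big|\le\big(C_0S^{-1/4}+o(1)\big)|B| .
\end{equation}

By \eqref{eq:budget} and \eqref{eq:compare}, $\|\tilde\Phi-T\|_{L^2(B)}\le hM^{o(1)}$. We apply \eqref{eq:GN} with $p=1$, $q=r+2$ and $\tau=\ell^2$. Using \eqref{eq:smooth}, the bound $D^qT=O(\ell^{1-q})$ and $r\ge2n+5$, we find that
\begin{equation}\label{eq:C1}
\|D\tilde\Phi-DT\|_{L^\infty(B)}\le\big(\ell^{-n-2}h+\ell^{r+1}\big)M^{o(1)}\le a .
\end{equation}
We now compute the two Jacobians. From $T=y_0+(\Id+X)\circ\nabla\psi$ and $\mathsf p'=\cos+O(\ell)$ we obtain
\[
\log\det DT=\log\det DT_0+\frac a\ell\,v\cos(\psi/\ell)+O(a),\qquad v:=\nabla\psi\cdot(D^2\psi)^{-1}\nabla\psi\ge\frac1{C_0}.
\]
By Liouville's formula, $\log\det D\tilde\Phi$ is the integral of the divergence of the velocity along the trajectory. By \eqref{eq:compare} and \eqref{eq:schwartz}, the fields of $(F^0,E')$ contribute $\log\det D\Phi'+O(aM^{o(1)})$. The contribution of $X$ is given by \eqref{eq:ident}, and replacing $\tilde z$ by $z$ in the argument of $b$ causes an error of at most $hM^{o(1)}/\ell$ in $b$. Hence
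\[
\log\det D\tilde\Phi=\log\det D\Phi'+\frac a{\ell S}\,s+O(aM^{o(1)}).
\]
Comparing the two formulas through \eqref{eq:C1}, we get, uniformly on $B$,
\begin{equation}\label{eq:s}
\frac sS=v\cos(\psi/\ell)-\Gamma+o(1),\qquad\Gamma:=\frac\ell a\big(\log\det D\Phi'-\log\det DT_0\big).
\end{equation}

This identity shows that $\Gamma=O(\log M)$. On the other hand, \eqref{eq:smooth} and the bi-Lipschitz bound give $|D^q\Gamma|\le a^{-1}M^{o(1)}$ for every fixed $q$. Inequality \eqref{eq:GN}, with $p=1$, $\tau=\ell^{1/(2n+4)}$ and $q$ large, then yields $|\nabla\Gamma|\le\ell^{-1/2}$.

Cut each segment of $B$ parallel to $e_1$ into pieces on which $\psi/\ell$ increases by $2\pi$, discarding an end piece. The pieces have length $O(\ell)$, so $v$ and $\Gamma$ vary by $o(1)$ on each of them. By \eqref{eq:s}, on a given piece the condition $|s|\le\sqrt S$ confines $\cos(\psi/\ell)$ to an interval of length $C_0S^{-1/2}+o(1)$. Since $2\le\partial_1\psi\le C_0$, this happens on a fraction at most $C_0S^{-1/4}+o(1)$ of the piece. This proves \eqref{eq:slarge}.

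\noindent{\bf Step 7. The angular compression.}
Let $t_-$ and $t_+$ be the first and the last time at which $\sigma=\frac9{10}\log M$. Outside $[t_-,t_+]$ all the trajectories issued from $\bar\Omega$ have norm at most $M^{9/10+o(1)}$, so they avoid $\supp E''$. In particular $z(t_-,\cdot)=z'(t_-,\cdot)$. On $[t_-,t_+]$, by \eqref{eq:unimodal}, the fields of $(F^0,E')$ contribute at most $M^{-9/10+o(1)}$ to the length of the curve $z$. The field $E''$ contributes at most $aM^{o(1)}$.

Let $x\in B$ with $s(x)\ne0$. Its trajectory meets $\supp E''\subset\{x_1>M\}$. Thus $z_1\ge M^{-o(1)}$ at that time, and hence on the whole of $[t_-,t_+]$. The phase $\phi(t,x):=\theta(z(t,x))/h$ is well defined on this interval. As $\theta$ is homogeneous of degree zero, \eqref{eq:ident} gives
\[
\dot\phi=\alpha\sin\phi+\mathsf e,\qquad\int_{t_-}^{t_+}|\mathsf e|\,dt\le h^{-1}M^{-9/10+o(1)}\le M^{-1/2}.
\]
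Let $\phi^0$ solve $\dot\phi^0=\alpha\sin\phi^0$, with the same function $\alpha=\alpha(\cdot,x)$ and the same initial value $\phi_-(x):=\phi(t_-,x)$. By Gr\"onwall's inequality, $|\phi-\phi^0|\le M^{-1/2+o(1)}$. The equation for $\phi^0$ is solved by $\tan(\phi^0(t_+)/2)=e^s\tan(\phi_-/2)$. Differentiating with respect to the initial value, we find
\[
\exp\int_{t_-}^{t_+}\alpha\cos\phi^0\,dt=\frac1{e^{-s}\cos^2(\phi_-/2)+e^s\sin^2(\phi_-/2)}\le\frac{4e^{-|s|}}{\sin^2\phi_-}.
\]
We apply Liouville's formula to $\Phi$. By \eqref{eq:compare} and \eqref{eq:C1}, the terms that do not involve $W$ add up to $\log\det D\tilde\Phi+o(1)=\log\det DT_0+o(1)$. By \eqref{eq:ident}, the term coming from $W$ is $\int_{t_-}^{t_+}\alpha\cos\phi^0\,dt+o(1)$. Therefore, for small $\ell$,
\begin{equation}\label{eq:det}
\det D\Phi(x)\le\frac{C_0\,e^{-|s(x)|}}{\sin^2\phi_-(x)} .
\end{equation}

It remains to check that $\sin\phi_-$ is rarely small. Divide $B$ into equal cubes of side comparable to $h^{3/4}$, and consider one that meets $\{s\ne0\}$. On it the function $h\phi_-=\theta\circ z'(t_-,\cdot)$ is well defined. By Step~5, its gradient has norm at least $M^{-o(1)}$, and its Hessian has norm at most $M^{o(1)}$. Thus $\phi_-$ differs by $o(1)$ from an affine function whose oscillation on the cube tends to infinity. It follows that
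\begin{equation}\label{eq:phase}
\big|\{x\in B:s(x)\ne0,\ |\sin\phi_-(x)|\le1/S\}\big|\le\big(C_0/S+o(1)\big)|B| .
\end{equation}

\noindent{\bf Step 8. Conclusion.}
Choose finitely many disjoint cubes $B$ as above that cover $\Omega$ up to a set of $\mu$-measure at most $1/S$. By \eqref{eq:slarge}, \eqref{eq:det} and \eqref{eq:phase}, for small $\ell$ there is a Borel set $A\subset\Omega$ such that
\[
\mu(A)\ge1-C_0S^{-1/4},\qquad\det D\Phi\le C_0S^2e^{-\sqrt S}\quad\text{on }A .
\]
The density of $\nu$ is at most $C_0$, because $T\to T_0$ in $C^1$. Testing the two measures on the set $\Phi(A)$, we obtain
\[
\TV(\Phi_\#\mu,\nu)\ge\mu(A)-C_0|\Phi(A)|\ge1-C_0S^{-1/4}-C_0S^2e^{-\sqrt S}.
\]
This exceeds $1-\eta$ if $S$ has been chosen large enough.
\end{proof}

\subsection{Genericity}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $(\varphi_{0,i})_{i\ge1}$ be a sequence of polynomials that is dense in $\Pot$ and in which every term occurs infinitely often. At stage $i$ we apply Proposition~\ref{prop:step} with
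\[
E'=E_1+\dots+E_{i-1},\qquad\varphi_0=\varphi_{0,i},\qquad r=2n+5+i,\qquad\eta=1/i,\qquad R=R_i,
\]
and we call $E_i,\varphi_i,\beta^{(i)}$ the resulting objects. We take $R_i\ge i$ so large that the ball of radius $R_i$ contains the supports of the previous fields. Then the supports are disjoint and locally finite, and $E:=\sum_iE_i$ is smooth. For each $q\ge1$, all but finitely many terms satisfy $|D^qE_i|\le1$. Hence Assumption~\ref{ass:bdd} holds, and Assumption~\ref{ass:span} is obvious.

We impose one more condition on the radii. All the partial sums, as well as $E$, are $1$-Lipschitz and vanish at the origin. For each of the corresponding systems, a minimizer for $(\varphi_i,\beta^{(i)})$ satisfies
\[
\beta^{(i)}\|u\|_{L^2}^2\le2\|\Id-\nabla\varphi_i\|_{L^2_\mu}^2,
\]
by comparison with $u=0$. The trajectories issued from $\bar\Omega$ and driven by such controls stay in a ball that is known at stage $i$. We require all the later radii to exceed the radius of this ball. Then the later fields change neither the minimum, nor the minimizers, nor their flows on $\bar\Omega$. Thus the conclusions of stage $i$ hold for the system $(F^0,E)$.

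For this system, let $\mathcal G_m$ be the set of $\varphi\in\Pot$ for which there is $\beta<1/m$ such that $\min\F^{\infty,\beta}<23\beta\log^2(1/\beta)$ and every minimizer satisfies $\TV(\Phi_{\hat u\,\#}\mu,\nu)>1-1/m$. It contains $\varphi_i$ for all $i\ge m$, so it is dense.

We show that $\mathcal G_m$ is open. Let $\varphi\in\mathcal G_m$, fix a corresponding $\beta$, let $\varphi^l\to\varphi$, and let $u^l$ be minimizers for $(\varphi^l,\beta)$. These controls are bounded, and the functionals converge uniformly on bounded subsets of $\U$. Hence the minima converge. By weak lower semicontinuity, every weak limit point $u$ of $(u^l)$ is a minimizer for $(\varphi,\beta)$. Along the corresponding subsequence $\Phi_{u^l}\to\Phi_u$ uniformly on $\bar\Omega$, and therefore in $C^2(\bar\Omega)$, by Lemma~\ref{lem:der} and \eqref{eq:GN}. By Lemma~\ref{lem:TV}, the total variation distances converge too. So $\varphi^l\in\mathcal G_m$ for large $l$.

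By Baire's theorem, $\bigcap_m\mathcal G_m$ is a dense $G_\delta$ subset of $\Pot$.
\end{proof}

\begin{remark}
The failure is inherited by the discrete problems. Fix $\varphi$ and $\beta_m$ as in Theorem~\ref{thm:neg}, and take data with $w_N\to0$. By \cite[Theorem~3.6]{SF}, the minimizers of $\F^{N,\beta_m}$ are precompact and accumulate only at minimizers of $\F^{\infty,\beta_m}$. The continuity argument used above shows that, for $N$ large, all of them satisfy $\TV(\Phi_{\hat u\,\#}\mu,\nu)>1-1/m$.
\end{remark}

\begin{remark}
If $\Omega$ is uniformly convex, the potentials given by Theorem~\ref{thm:neg} are dense among those with a uniformly convex image. Hence the hypotheses of \cite{SF} do not imply the convergence of the densities. The theorem also shows that $o$ cannot be replaced by $O$ in \eqref{eq:crit}. An $L^2$-error of order $\sqrt\beta\log(1/\beta)$, attained by minimizers of norm $O(\log(1/\beta))$, is compatible with asymptotically singular measures.
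\end{remark}

\section*{Conclusions}
We asked whether least-squares training of a linear-control neural ODE on an optimal coupling recovers the target density. For systems with bounded derivatives that contain the translations, the dilation and the Gaussian fields, it does so whenever the optimal transport map is an analytic diffeomorphism and the error of the data is at most $\sqrt\beta$ (Theorem~\ref{thm:pos}). The reason is that such maps can be approximated with very small controls (Theorem~\ref{thm:cost}). In this class of systems, analyticity cannot be replaced by smoothness (Theorem~\ref{thm:neg}).

The counterexample uses one specially constructed field and a sequence of values of $\beta$. We do not know whether the densities converge for every smooth target for the system $F^0$ itself, or for the system of the experiment in \cite{SF}. We also do not know whether the dilation can be removed from Assumption~\ref{ass:span}. We have not tried to optimize the exponent $9n+2$.

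\appendix
\section{Proofs of Section~\ref{sec:prel}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
For $x,x'\in\bar\Omega$ and $y=T(x')$, let $c(x,y):=\varphi(x)-\varphi(x')-y\cdot(x-x')$. Since $\Omega$ is convex and $D^2\varphi>0$ on $\bar\Omega$, the cost $c(x,y)$ is comparable to $|x-x'|^2$, and hence to $|T(x)-y|^2$. It differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$, so $\gamma_N$ is optimal for $c$ as well. Therefore
\[
\int|y-T(x)|^2\,d\gamma_N\le C\int c\,d\gamma_N\le CW_2^2(T_\#\mu_N,\nu_N).
\]
Finally, $W_2(T_\#\mu_N,\nu_N)\le\mathrm{Lip}(T)\,W_2(\mu_N,\mu)+W_2(\nu,\nu_N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:TV}]
As $\TV\le1$, we may assume that $\|\Phi-\Psi\|_{C^2}$ is small. Then the maps $\Psi_t:=(1-t)\Psi+t\Phi$ have inverse differentials that are bounded in $C^1$. For a smooth function $f$ with $|f|\le1$,
\[
\frac d{dt}\int f\circ\Psi_t\,d\mu=\int_\Omega\nabla(f\circ\Psi_t)\cdot(D\Psi_t)^{-1}(\Phi-\Psi)\,\rho_\mu\,dx .
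\]
After an integration by parts, both the interior term and the boundary term are at most $C\|\Phi-\Psi\|_{C^1}$. We integrate in $t$ and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Multiplying the space variables by $B$, we reduce to $B=1$. The derivative $J_p:=D_x^pz$ solves $\dot J_p=\sum_iv_i\,(DZ_i\,J_p+R_{i,p})$. Here $R_{i,1}=0$, and for $p\ge2$ the term $R_{i,p}$ is a universal polynomial in $D^2Z_i,\dots,D^pZ_i$ and $J_1,\dots,J_{p-1}$. The estimate follows from Gr\"onwall's inequality, by induction on $p$. The bound on $\Phi$ itself follows in the same way from the linear growth of the fields.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $L:=A\log(1/\e)$, $\tau:=\e^{\vartheta/2}$ and $m:=\lceil L/\tau\rceil$. Given $u$ with $\|u\|_{L^2}\le L$, split $[0,1]$ into $m$ intervals on each of which $\int|u|\le\tau$. For a word $I=(i_1,\dots,i_p)$, let $F_I$ be the map obtained by applying the derivations $F_{i_1},\dots,F_{i_p}$ to the identity. It is again the sum of an affine map and a Schwartz map, so $|F_I(x)|\le C_I(1+|x|)$. By iterating the integral form of \eqref{eq:sys} (see \cite[Chapter~2]{AS04}), the flow across one interval is
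\[
x\mapsto x+\sum_{1\le|I|\le q}\iota_I\,F_I(x)+O\big(\tau^{q+1}(1+|x|)\big),
\]
where the numbers $\iota_I\in[-1,1]$ are iterated integrals of the control.

We put two controls in the same class if, interval by interval, their numbers $\iota_I$ fall in the same cells of a grid of step $\tau^{q+1}$. There are at most $(3\tau^{-q-1})^{C_qm}$ classes. Over any union of consecutive intervals, the flows are $e^{CL}$-Lipschitz, and the trajectories issued from $\bar\Omega$ have norm at most $Ce^{CL}$. Exchanging the $m$ factors one at a time, we see that two flows in the same class differ on $\bar\Omega$ by at most $C_q\,m\,e^{CL}\tau^{q+1}$, with $C$ independent of $q$. We fix $q$ so large that this is $o(\e)$. For small $\e$, the number of classes is then at most $\exp(\e^{-\vartheta})$.
\end{proof}

\end{document}
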